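\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\K}{\mathbb{K}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\rlo}{\underline{\rho}}
\newcommand{\rhi}{\overline{\rho}}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[A Short Complexity Analysis of the NAL Method]{A Short Complexity
Analysis of the Newton Augmented Lagrangian Method for Symmetric Cone
Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

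\subjclass[2020]{Primary 49M15, 90C22, 90C25, 90C60}
\keywords{symmetric cone, augmented Lagrangian method, Newton decrement,
complexity bound}

\begin{abstract}
The Newton augmented Lagrangian (NAL) method of Zhang, Diao, Liu, and Dai
solves symmetric cone programs by applying damped Newton steps to an augmented
Lagrangian smoothed by a barrier. Its authors showed that $\bigO(1/\epsilon)$
Newton steps bring the barrier parameter down to $\epsilon$. We give a short
and elementary proof of this theorem, for the same algorithm and under the same
assumptions. The proof rests on one inequality, which shows that a multiplier
update made at Newton decrement at most one increases the squared distance to a
solution by at most a constant times the barrier parameter. No monotone
operator, self-concordant family, central path, or local convergence theory is
needed. A few further lines improve the bound to
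$\bigO(\epsilon^{-1/2}\ln(1/\epsilon))$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Symmetric cone programming (SCP) asks for the minimum of a linear function over
an affine section of a symmetric cone $\K$. It contains linear, second-order
cone, and semidefinite programming. We write the problem and its dual as
\begin{equation}\label{eq:scp}
\begin{array}{llcll}
(\mathrm{P})\quad \min & \langle c,x\rangle & \qquad &
(\mathrm{D})\quad \min & -\langle b,\lambda\rangle\\
\phantom{(\mathrm{P})}\quad \text{s.t.} & \A x=b,\ \ x\in\K, & &
\phantom{(\mathrm{D})}\quad \text{s.t.} & \A^*\lambda+s=c,\ \ s\in\K.
\end{array}
\end{equation}
Here $\K$ is the cone of squares of a Euclidean Jordan algebra $\J$, the map
$\A:\J\to\R^m$ is linear, $b\in\R^m$, and $c\in\J$. Our standing assumptions
are those of \cite{ZDLD}: $\A$ is onto, and both problems are strictly
feasible.

The augmented Lagrangian method (ALM) is a standard alternative to
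interior-point methods (IPMs) \cite{NN} for large instances of \eqref{eq:scp}.
Rockafellar \cite{R1,R2} derived its convergence from that of the proximal
point algorithm, and Zhao, Sun, and Toh \cite{ZST} combined it with a
semismooth Newton method for semidefinite programming. Lan and Monteiro
\cite{LM} and Xu \cite{Xu} bounded its complexity when the subproblems are
solved by first-order methods.

Several algorithms take ingredients from both the ALM and IPMs. Pougkakiotis
and Gondzio \cite{PG} proved polynomial complexity for an interior-point
proximal method of multipliers, and Laude \cite{Laude} analyzed Bregman
proximal ALMs with Newton steps. Zhang, Diao, Liu, and Dai \cite{ZDLD} proposed
the Newton augmented Lagrangian (NAL) method, which smooths the augmented
Lagrangian of (D) by a barrier whose weight $\mu$ decreases geometrically.
Their main result \cite[Theorem~5.8]{ZDLD} is that accuracy $\epsilon$, in the
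sense that $\mu\le\epsilon$, is reached within $\bigO(1/\epsilon)$ Newton
steps. The same authors later obtained an $\bigO(\sqrt{\nu}\ln(1/\epsilon))$
bound, where $\nu$ is the rank of $\J$, for a path-following smoothing Newton
method \cite{DDLZ}. That algorithm takes Newton steps on a saddle-point
problem, and its bound does not cover the NAL method.

To our knowledge, the proof in \cite{ZDLD} is the only one available for the
NAL method. It ends with a simple count: each subproblem starts with a bounded
optimality gap, and a damped Newton step reduces the gap by a multiple of
$\mu$. The difficulty is to bound the gap uniformly. For this purpose
\cite{ZDLD} constructs a maximal monotone operator in the variables
$(x,\sqrt{\mu})$ and applies the convergence theorem for inexact proximal
points. It also estimates the $\mu$-derivatives of a self-concordant family and
of the gap, computes recession functions, and uses the compactness of the dual
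solution set and the boundedness of the central path.

We keep the final count and replace the analysis that precedes it. The
contributions are as follows.
\begin{itemize}
\item We prove the $\bigO(1/\epsilon)$ bound (Theorem~\ref{thm:main}) with none
of the tools just listed. Their place is taken by Lemma~\ref{lem:key}, which is
one application of the Cauchy--Schwarz inequality. Used at an optimal point, it
bounds the primal iterates. Used at a strictly feasible point, it bounds the
dual iterates. Beyond calculus, we quote only conic duality and basic facts on
Jordan algebras.
\item We show that the same estimates give the stronger bound
$\bigO(\epsilon^{-1/2}\ln(1/\epsilon))$ for the unchanged algorithm
(Theorem~\ref{thm:sqrt}). They also give its global convergence
(Corollary~\ref{cor:conv}).
\end{itemize}

Several ingredients are classical. Comparing an inexact multiplier update
directly with a saddle point, and absorbing the error in the squared step
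length, is the approach of Solodov and Svaiter \cite{SS} and of Eckstein and
Silva \cite{ES}. Laude \cite{Laude} uses the Newton decrement to certify an
error criterion of this type. Summing the resulting inequalities is the usual
quasi-Fej\'er argument \cite{Com}. The barrier inequalities and the descent
estimate for a damped step are versions of results of Nesterov and Nemirovskii
\cite{NN}; see also \cite[Chapter~5]{Nes}. What we add is the observation that,
in the local norm of the barrier, the error of an inexact NAL update is
cancelled by a complementarity term, so that no a priori bound on the iterates
is required.

Section~\ref{sec:prelim} collects the facts on symmetric cones that we use.
Section~\ref{sec:al} proves two inequalities for the augmented Lagrangian
function. Section~\ref{sec:nal} states the NAL method and bounds its outer
iterates. Section~\ref{sec:complexity} counts the Newton steps, and
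Section~\ref{sec:conclusion} concludes.

\textbf{Notation.} A superscript $(k)$ refers to outer iteration $k$, and
$(k,j)$ to its $j$-th inner iterate. We write $\|\cdot\|$ for the Euclidean
norms on $\J$ and $\R^m$ and for the induced operator norm, and $D^2f[h,h]$ for
the second derivative of $f$ along $h$.

\section{Preliminaries}\label{sec:prelim}

This section states the results that we quote and derives the properties of the
barrier needed later.

\subsection{Euclidean Jordan algebra and duality}
The following facts can be found in \cite[Chapter~III]{FK}. Let $\J$ have rank
$\nu$ and identity $e$. Each $g\in\J$ has $\nu$ real eigenvalues $a_i$, whose
sum is $\tr(g)$ and whose product is $\det(g)$, and the eigenvalues of $e+tg$
are $1+ta_i$. The inner product is $\langle g,g'\rangle=\tr(g\circ g')$, so
that $\|g\|^2=\sum_i a_i^2$. The cone $\K$ is self-dual. It consists of the
elements with nonnegative eigenvalues, and $\interior(\K)$ of those with
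positive eigenvalues. For $s\in\interior(\K)$, the quadratic representation
$Q_s$ of $s^{-1/2}$ is an invertible linear map of $\J$ with
\begin{equation}\label{eq:Q}
Q_s\K=\K,\qquad Q_ss=e,\qquad \det(Q_sg)=\det(g)/\det(s).
\end{equation}

Since (P) and (D) are strictly feasible, the conic duality theorem
\cite[Theorem~2.4.1]{BN} says that both have optimal solutions, and that
feasible points $x$ and $(\lambda,s)$ are both optimal if and only if
$\langle x,s\rangle=0$. We fix optimal solutions $\bar x$ and
$(\bar\lambda,\bar s)$, and a point $\hat x\in\interior(\K)$ with $\A\hat x=b$.
Let $\gamma>0$ be the radius of a closed ball about $\hat x$ contained in $\K$.
By self-duality,
\begin{equation}\label{eq:slater}
\langle\hat x,s\rangle\ge\gamma\|s\|\qquad\text{for all } s\in\K.
\end{equation}

\subsection{The natural barrier}
For $s\in\interior(\K)$, let $\phi(s):=-\ln\det(s)$ and
$\|g\|_s:=(D^2\phi(s)[g,g])^{1/2}$.

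\begin{lemma}\label{lem:barrier}
Let $s\in\interior(\K)$. Then $\|\cdot\|_s$ is a norm, and the following hold.
\begin{enumerate}
\item[(i)] $\langle-\nabla\phi(s),s\rangle=\nu$, and
$\|v\|_s\le\langle-\nabla\phi(s),v\rangle$ for all $v\in\K$.
\item[(ii)] If $\|g\|_s<1$, then $s+g\in\interior(\K)$ and
\[
\phi(s+g)\le\phi(s)+\langle\nabla\phi(s),g\rangle
+\frac{\|g\|_s^2}{2(1-\|g\|_s)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a_1,\dots,a_\nu$ be the eigenvalues of $Q_sg$. If all $1+ta_i$ are
positive, then \eqref{eq:Q} gives $s+tg\in\interior(\K)$ and
$\phi(s+tg)=\phi(s)-\sum_i\ln(1+ta_i)$. Differentiating at $t=0$, we get
\[
\langle-\nabla\phi(s),g\rangle=\sum_i a_i,\qquad
\|g\|_s^2=\sum_i a_i^2=\|Q_sg\|^2 .
\]
Part (i) follows because all $a_i=1$ if $g=s$, and all $a_i\ge0$ if $g\in\K$.
Part (ii) follows from $|a_i|\le\|g\|_s$ and the power series bound
$-\ln(1+a)\le-a+\frac{a^2}{2(1-|a|)}$ for $|a|<1$.
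\end{proof}

\section{The augmented Lagrangian function}\label{sec:al}

In this section $x\in\J$, $\mu>0$, and $\rho>0$ are fixed and are omitted from
the notation. The function minimized by the NAL method is
$\eta(\lambda):=\min_{s\in\interior(\K)}L(\lambda,s)$, where
\begin{equation}\label{eq:L}
L(\lambda,s):=-\rho\langle b,\lambda\rangle+\rho\mu\phi(s)
+\rho\langle x,\A^*\lambda+s-c\rangle+\tfrac12\|\A^*\lambda+s-c\|^2 .
\end{equation}
The function $L(\lambda,\cdot)$ is strongly convex and tends to $+\infty$ at
the boundary of $\K$, so it has a unique minimizer $s=s(\lambda)$. The
multiplier update associated with $\lambda$, denoted by $z/\rho$ in
\cite{ZDLD}, is
\begin{equation}\label{eq:update}
x^+:=x+\tfrac1\rho(\A^*\lambda+s-c).
\end{equation}
The equation $\nabla_sL=0$ reads $x^+=-\mu\nabla\phi(s)$. Hence
Lemma~\ref{lem:barrier}(i) gives
\begin{equation}\label{eq:compl}
\langle x^+,s\rangle=\nu\mu,\qquad
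\mu\|v\|_s\le\langle x^+,v\rangle\quad\text{for all } v\in\K.
\end{equation}
In particular, $x^+\in\K$. The derivatives of $\eta$ appear in operator form in
\cite[Theorem~3.6]{ZDLD}. We derive them in a variational form.

\begin{lemma}\label{lem:deriv}
The function $\eta$ is smooth, $\nabla\eta(\lambda)=\nabla_\lambda
L(\lambda,s)=\rho(\A x^+-b)$, and $\nabla^2\eta(\lambda)$ is positive definite
with
\begin{equation}\label{eq:hess}
h^\top\nabla^2\eta(\lambda)h
=\min_{g\in\J}\bigl\{\rho\mu\|g\|_s^2+\|\A^*h+g\|^2\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
The expression in braces is $D^2L[(h,g),(h,g)]$, which is positive definite
because $\A^*$ is injective. By the implicit function theorem applied to
$\nabla_sL=0$, the map $s(\lambda)$ is smooth with derivative
$-L_{ss}^{-1}L_{s\lambda}$, where subscripts denote blocks of $\nabla^2L$. Thus
$\nabla\eta=\nabla_\lambda L$ and
$\nabla^2\eta=L_{\lambda\lambda}-L_{\lambda s}L_{ss}^{-1}L_{s\lambda}$. The
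quadratic form of this Schur complement is the minimum in \eqref{eq:hess}.
\end{proof}

The Newton direction and the scaled Newton decrement at $\lambda$ are
\begin{equation}\label{eq:newton}
\Delta\lambda:=-\nabla^2\eta(\lambda)^{-1}\nabla\eta(\lambda),\qquad
\delta:=\Bigl(\tfrac1{\rho\mu}\,
\Delta\lambda^\top\nabla^2\eta(\lambda)\Delta\lambda\Bigr)^{1/2}.
\end{equation}
The Cauchy--Schwarz inequality gives $\langle\nabla\eta(\lambda),h\rangle\le
\delta\sqrt{\rho\mu}\,(h^\top\nabla^2\eta(\lambda)h)^{1/2}$. Therefore, by
\eqref{eq:hess},
\begin{equation}\label{eq:cs}
\langle\nabla\eta(\lambda),h\rangle\le
\delta\bigl(\rho\mu\|g\|_s+\sqrt{\rho\mu}\,\|\A^*h+g\|\bigr)
\qquad\text{for all } h\in\R^m,\ g\in\J.
\end{equation}
The key lemma comes from taking $(h,g)$ to be the difference between
$(\lambda,s)$ and a dual feasible point.

\begin{lemma}\label{lem:key}
Let $u$ be feasible for $(\mathrm{P})$ and $(y,v)$ for $(\mathrm{D})$. If
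$\delta\le1$, then
\[
\frac\rho2\|x^+-u\|^2+\frac\rho4\|x^+-x\|^2+\langle u,s\rangle
\le\frac\rho2\|x-u\|^2+\langle u,v\rangle+3\nu\mu .
\]
\end{lemma}

\begin{proof}
Put $h=\lambda-y$, $g=s-v$, and $d=x^+-x$. Then $\A^*h+g=\rho d$ by
\eqref{eq:update}, and
$\mu\|g\|_s\le\mu\|s\|_s+\mu\|v\|_s\le\nu\mu+\langle x^+,v\rangle$ by
\eqref{eq:compl}. Since $\nabla\eta(\lambda)=\rho\A(x^+-u)$, dividing
\eqref{eq:cs} by $\rho$ gives the first line below. The second is an expansion.
\begin{align*}
\langle\A^*h,x^+-u\rangle&\le\nu\mu+\langle x^+,v\rangle+\sqrt{\rho\mu}\,\|d\|,\\
\langle g,x^+-u\rangle&=\nu\mu-\langle x^+,v\rangle
-\langle u,s\rangle+\langle u,v\rangle .
\end{align*}
Add the two lines. The terms $\langle x^+,v\rangle$ cancel, and the left-hand
sides sum to
\[
\rho\langle d,x^+-u\rangle
=\frac\rho2\bigl(\|x^+-u\|^2-\|x-u\|^2+\|d\|^2\bigr).
\]
The claim now follows from $\sqrt{\rho\mu}\,\|d\|\le\mu+\frac\rho4\|d\|^2$ and
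$\nu\ge1$.
\end{proof}

The second inequality concerns one Newton step. The NAL method uses the step
length
\begin{equation}\label{eq:alpha}
\alpha:=1\ \text{ if }\delta<2-\sqrt3,\qquad
\alpha:=\frac1{1+\delta}\ \text{ otherwise.}
\end{equation}

\begin{lemma}\label{lem:descent}
For every $\lambda\in\R^m$,
\[
\eta(\lambda+\alpha\Delta\lambda)\le
\eta(\lambda)-\frac{\rho\mu\,\delta^2}{4(1+\delta)} .
\]
\end{lemma}

\begin{proof}
Since $2-\sqrt3<\frac13$, both cases of \eqref{eq:alpha} satisfy
$\alpha\delta<1$, $\frac{\alpha}{1-\alpha\delta}\le\frac32$, and
$\alpha\ge\frac1{1+\delta}$. Let $g$ attain the minimum in \eqref{eq:hess} for
$h=\Delta\lambda$. Then
$\rho\mu\|g\|_s^2+\|\A^*\Delta\lambda+g\|^2=\rho\mu\delta^2$, so
$\|g\|_s\le\delta$. As $\nabla_sL=0$, the derivative of $L$ along
$(\Delta\lambda,g)$ is
$\langle\nabla\eta(\lambda),\Delta\lambda\rangle=-\rho\mu\delta^2$. Because
$L-\rho\mu\phi$ is quadratic, Lemma~\ref{lem:barrier}(ii) yields
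\begin{align*}
\eta(\lambda+\alpha\Delta\lambda)
&\le L(\lambda+\alpha\Delta\lambda,s+\alpha g)\\
&\le\eta(\lambda)-\alpha\rho\mu\delta^2
+\frac{\alpha^2}{2}\Bigl(\frac{\rho\mu\|g\|_s^2}{1-\alpha\delta}
+\|\A^*\Delta\lambda+g\|^2\Bigr)\\
&\le\eta(\lambda)-\alpha\rho\mu\delta^2
\Bigl(1-\frac{\alpha}{2(1-\alpha\delta)}\Bigr)
\le\eta(\lambda)-\frac{\rho\mu\,\delta^2}{4(1+\delta)}. \qedhere
\end{align*}
\end{proof}

\section{The Newton augmented Lagrangian method}\label{sec:nal}

We now state the method and show that its outer iterates are bounded.
Algorithm~\ref{alg:nal} combines Algorithms~1 and~2 of \cite{ZDLD}, where the
tolerance is $\kappa=\frac14$. We write $L_k$ and $\eta_k$ for the functions
$L$ and $\eta$ with $(x,\mu,\rho)=(x^{(k)},\mu^{(k)},\rho^{(k)})$, and we read
$1/0$ as $+\infty$.

\begin{algorithm}[H]
\caption{The NAL method \cite{ZDLD}}\label{alg:nal}
\begin{algorithmic}
\State \textbf{Step 1:} Take $x^{(0)}\in\J$, $\lambda^{(0)}\in\R^m$,
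$\mu^{(0)},\rho^{(0)},\rho_{\min}>0$, $\sigma\in(0,1)$, and $\kappa\in(0,1]$.
Put $k:=0$.
\State \textbf{Step 2:} Put $\lambda^{(k,0)}:=\lambda^{(k)}$ and $j:=0$.
\State \textbf{Step 3:} Evaluate \eqref{eq:newton} and \eqref{eq:alpha} for
$\eta_k$ at $\lambda^{(k,j)}$ to get $\Delta\lambda^{(k,j)}$, $\delta^{(k,j)}$,
and $\alpha^{(k,j)}$. Go to Step 5 if
\[
\delta^{(k,j)}\le
\begin{cases}
\kappa, & k=0,\\
\min\bigl\{\kappa,\ 1/\bigl(\sqrt{\rho^{(k)}\mu^{(k)}}\,
\|\lambda^{(k,j)}\|\bigr)\bigr\}, & k>0.
\end{cases}
\]
\State \textbf{Step 4:} Put
$\lambda^{(k,j+1)}:=\lambda^{(k,j)}+\alpha^{(k,j)}\Delta\lambda^{(k,j)}$,
increase $j$ by one, and return to Step 3.
\State \textbf{Step 5:} Put $\lambda^{(k+1)}:=\lambda^{(k,j)}$, and let
$s^{(k+1)}$ and $x^{(k+1)}$ be the corresponding $s$ and $x^+$ in
\eqref{eq:update}. Put $\mu^{(k+1)}:=\sigma\mu^{(k)}$ and
$\rho^{(k+1)}:=\max\{\rho^{(k)}/2,\rho_{\min}\}$. Increase $k$ by one and
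return to Step 2.
\end{algorithmic}
\end{algorithm}

As in the proof of \cite[Theorem~5.8]{ZDLD}, the method \emph{attains accuracy
$\epsilon$}, and is stopped, when it completes an outer iteration with
$\mu^{(k)}\le\epsilon$. Since $\epsilon$ only decides where the run is cut off,
we study the uninterrupted run. All constants below depend only on the problem
and on the choices in Step~1, and never on $k$, $j$, or $\epsilon$. Note that
\[
\rlo:=\min\{\rho^{(0)},\rho_{\min}\}\le\rho^{(k)}
\le\max\{\rho^{(0)},\rho_{\min}\}=:\rhi .
\]
We do not assume that the inner loops terminate. Until this is proved in
Theorem~\ref{thm:main}, each statement refers to those iterates that the
algorithm generates.

\begin{proposition}\label{prop:outer}
There is a constant $C_1$ that bounds the norms of all $x^{(k)}$,
$\lambda^{(k)}$, and $s^{(k)}$.
\end{proposition}

\begin{proof}
Step~5 is entered only with $\delta^{(k,j)}\le1$, so Lemma~\ref{lem:key}
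applies to every update. With $(u,y,v)=(\bar x,\bar\lambda,\bar s)$ we have
$\langle u,v\rangle=0$ and $\langle u,s^{(k+1)}\rangle\ge0$. Hence
\begin{equation}\label{eq:fejer}
\|x^{(k+1)}-\bar x\|^2+\tfrac12\|x^{(k+1)}-x^{(k)}\|^2
\le\|x^{(k)}-\bar x\|^2+6\nu\mu^{(k)}/\rlo .
\end{equation}
Since $\sum_k\mu^{(k)}\le\mu^{(0)}/(1-\sigma)$, the $x^{(k)}$ are bounded. With
$(u,y,v)=(\hat x,\bar\lambda,\bar s)$, the same lemma and \eqref{eq:slater}
give
\[
\gamma\|s^{(k+1)}\|\le\tfrac12\rhi\,\|x^{(k)}-\hat x\|^2
+\langle\hat x,\bar s\rangle+3\nu\mu^{(0)},
\]
so the $s^{(k)}$ are bounded. Finally,
$\A^*\lambda^{(k+1)}=c-s^{(k+1)}+\rho^{(k)}(x^{(k+1)}-x^{(k)})$ and $\A^*$ is
injective, so the $\lambda^{(k)}$ are bounded.
\end{proof}

\section{Complexity analysis}\label{sec:complexity}

This section bounds the total number of Newton steps. We first pass from the
outer iterates to the inner ones.

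\begin{proposition}\label{prop:inner}
There is a constant $C_2>0$ such that $|\eta_k(\lambda^{(k,j)})|\le C_2$ and
$\|\lambda^{(k,j)}\|\le C_2$ for all inner iterates.
\end{proposition}

\begin{proof}
Let $\lambda=\lambda^{(k,j)}$. By Lemma~\ref{lem:descent},
$\eta_k(\lambda)\le\eta_k(\lambda^{(k)})\le L_k(\lambda^{(k)},e)$. The last
quantity is at most a constant, by Proposition~\ref{prop:outer} and
$\phi(e)=0$.

Now let $s$ minimize $L_k(\lambda,\cdot)$, and put $r=\A^*\lambda+s-c$.
Substitute $\langle b,\lambda\rangle=\langle\hat x,r-s+c\rangle$ into
\eqref{eq:L}. Using \eqref{eq:slater} and $\phi(s)\ge-\nu\ln(1+\|s\|)$, we
obtain
\begin{align*}
\frac{\eta_k(\lambda)}{\rho^{(k)}}+\langle c,\hat x\rangle
&=\langle\hat x,s\rangle+\mu^{(k)}\phi(s)
+\frac{\|r\|^2}{2\rho^{(k)}}+\langle x^{(k)}-\hat x,r\rangle\\
&\ge\Bigl[\gamma\|s\|-\nu\mu^{(0)}\ln(1+\|s\|)\Bigr]
+\Bigl[\frac{\|r\|^2}{2\rhi}-(C_1+\|\hat x\|)\|r\|\Bigr].
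\end{align*}
The two brackets are fixed functions of $\|s\|$ and of $\|r\|$. Each is bounded
below and tends to $+\infty$ with its argument. Thus $\eta_k(\lambda)$ is
uniformly bounded below, and its upper bound forces uniform bounds on $s$ and
$r$. These bound $\A^*\lambda=r-s+c$, and hence $\lambda$.
\end{proof}

We are ready to prove the main theorem of \cite{ZDLD}. Let $N_k$ be the number
of times Step~4 is executed in outer iteration $k$.

\begin{theorem}\label{thm:main}
Every inner loop of Algorithm~\ref{alg:nal} terminates, and the algorithm
attains accuracy $\epsilon$ after a total of $\bigO(1/\epsilon)$ inner and
outer iterations.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:inner}, the tolerance in Step~3 is never smaller than
\[
\kappa_0:=\min\Bigl\{\kappa,\ 1\big/\bigl(C_2\sqrt{\rhi\mu^{(0)}}\bigr)\Bigr\}
\in(0,1].
\]
So whenever Step~4 is executed, $\delta=\delta^{(k,j)}$ satisfies
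$\delta>\kappa_0$ and $\delta/(1+\delta)\ge\kappa_0/2$. With
$\theta:=\rlo\kappa_0/8$, Lemma~\ref{lem:descent} gives
\begin{equation}\label{eq:drop}
\eta_k(\lambda^{(k,j)})-\eta_k(\lambda^{(k,j+1)})
\ge\theta\mu^{(k)}\delta^{(k,j)}\ge\theta\kappa_0\mu^{(k)} .
\end{equation}
The total decrease of $\eta_k$ is at most $2C_2$. Therefore
$N_k\le C_3/\mu^{(k)}$, where $C_3:=2C_2/(\theta\kappa_0)$.

Let $\epsilon<\mu^{(0)}$, and let $n$ be the first index with
$\mu^{(n)}\le\epsilon$. Then $\mu^{(n)}>\sigma\epsilon$, and
\[
\sum_{k=0}^nN_k\le\frac{C_3}{\mu^{(n)}}\sum_{k=0}^n\sigma^{n-k}
\le\frac{C_3}{\sigma(1-\sigma)\,\epsilon}.
\]
Each of the $n+1=\bigO(\ln(1/\epsilon))$ outer iterations adds only one more
execution of Step~3 and one of Step~5.
\end{proof}

This count used only the weaker bound in \eqref{eq:drop}. The stronger one
shows that each inner loop converges linearly. Global linear convergence of
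damped Newton methods is known in other settings, see for example \cite{Lu}.
The point here is that the rate is of order $\sqrt{\mu}$.

\begin{theorem}\label{thm:sqrt}
Algorithm~\ref{alg:nal} attains accuracy $\epsilon$ after a total of
$\bigO(\epsilon^{-1/2}\ln(1/\epsilon))$ inner and outer iterations.
\end{theorem}

\begin{proof}
Fix $k$ with $N:=N_k\ge1$ and write $\mu=\mu^{(k)}$. For $0\le j\le N$ put
$E_j:=\eta_k(\lambda^{(k,j)})-\eta_k(\lambda^{(k,N)})\in[0,2C_2]$. By convexity
and \eqref{eq:cs} with $g=0$,
\[
E_j\le\langle\nabla\eta_k(\lambda^{(k,j)}),
\lambda^{(k,j)}-\lambda^{(k,N)}\rangle
\le C_4\sqrt\mu\,\delta^{(k,j)},\qquad C_4:=2C_2\|\A\|\sqrt{\rhi}.
\]
Hence \eqref{eq:drop} gives, for $j<N$,
\[
E_{j+1}\le(1-\theta\sqrt\mu/C_4)E_j\le\exp(-\theta\sqrt\mu/C_4)\,E_j .
\]
Since $E_0\le2C_2$, and $E_{N-1}\ge\theta\kappa_0\mu$ by \eqref{eq:drop}, it
follows that
\[
N\le1+\frac{C_4}{\theta\sqrt\mu}\ln\frac{C_3}{\mu}.
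\]
With $n$ as in the previous proof, sum over those $k\le n$ with $N_k\ge1$. Each
logarithm is at most $\ln(C_3/(\sigma\epsilon))$, and
$\sum_{k\le n}(\mu^{(k)})^{-1/2}\le(\sigma\epsilon)^{-1/2}/(1-\sqrt\sigma)$.
\end{proof}

Neither count used the convergence of the method, which in \cite{ZDLD} is a step
toward the complexity bound. We recover it as a consequence.

\begin{corollary}\label{cor:conv}
For all $k\ge0$, the points $x^{(k+1)}$ and $s^{(k+1)}$ lie in $\K$, and
\[
\langle x^{(k+1)},s^{(k+1)}\rangle=\nu\mu^{(k)},\qquad
\|\A x^{(k+1)}-b\|\le\|\A\|\sqrt{\mu^{(k)}/\rho^{(k)}} .
\]
Moreover, $\sum_{k\ge1}\|\A^*\lambda^{(k)}+s^{(k)}-c\|^2<\infty$. The sequence
$\{x^{(k)}\}$ converges to a solution of $(\mathrm{P})$, and every accumulation
point of $\{(\lambda^{(k)},s^{(k)})\}$ solves $(\mathrm{D})$.
\end{corollary}

\begin{proof}
The first sentence follows from \eqref{eq:compl}, and from \eqref{eq:cs} with
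$g=0$ and $h=\A x^+-b$. The series converges by \eqref{eq:update} and summation
of \eqref{eq:fejer}. So every accumulation point of the bounded sequence
$\{(x^{(k)},\lambda^{(k)},s^{(k)})\}$ is feasible and complementary, hence
optimal. We may take such a point as $(\bar x,\bar\lambda,\bar s)$ in
\eqref{eq:fejer}. Then
$\|x^{(l)}-\bar x\|^2\le\|x^{(k)}-\bar x\|^2+6\nu\mu^{(k)}/((1-\sigma)\rlo)$
for all $l\ge k$, and the right-hand side tends to zero along a subsequence.
\end{proof}

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:sqrt} share two features with
\cite[Theorem~5.8]{ZDLD}. Their constants depend on the instance and on the
starting point. They also measure accuracy by $\mu$, and do not assert that the
feasibility residuals are at most $\epsilon$ at termination. By
Corollary~\ref{cor:conv}, the complementarity gap is then at most $\nu\epsilon$
and the primal residual is $\bigO(\sqrt\epsilon)$, while the dual residual
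tends to zero with $\epsilon$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have given an elementary proof of the $\bigO(1/\epsilon)$ complexity bound
for the NAL method. One inequality for the inexact multiplier update keeps the
iterates bounded, and one descent estimate, valid for both full and damped
steps, counts the Newton iterations. The same estimates give global convergence
and the stronger bound $\bigO(\epsilon^{-1/2}\ln(1/\epsilon))$. We have not
determined whether this last bound is tight.

\end{document}
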